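# Self-Consistency of Conditional Mutual Information Estimators for Bounded Densities: The Optimal Rate Is 1/log n

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators of conditional mutual information (CMI) are often validated through identities that need no ground truth. We consider five such checks: symmetry, a zero value for independent variables, additivity, data processing by deletion of coordinates, and invariance under injective maps. We ask how well they can hold with $n$ samples, uniformly over densities on a cube that are bounded above and away from zero.

Fix a maximal total dimension of at least six. We prove that every consistent estimator with polynomially bounded output violates some check by $\Omega(1/\log n)$ in the worst case. The proof uses invariance under only three fixed, discontinuous, piecewise affine maps. We then construct a consistent estimator whose expected violation is $O(1/\log n)$, uniformly over these densities and over piecewise smooth bijections of bounded distortion. If invariance is required only under coordinatewise increasing maps, a polynomial rate is possible.

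## I. Introduction

Conditional mutual information measures the dependence between two variables that remains once a third is known. Building on [2], [3], Molavipour, Bassi, and Skoglund [1] estimate it with a neural classifier trained on nearest neighbor resamples. Their consistency theorem assumes densities bounded above and away from zero, and the sample size it requires depends on the unknown density. Such dependence is expected, given the known limits on distribution-free estimation [4], [5].

The experiments in [1] offer a second kind of evidence. They check that the estimates vanish when they should, are unchanged by an injective transformation, obey the chain rule, and satisfy the data processing inequality. This suggests a way to strengthen the theory. An estimator may be wrong and still agree with itself, so these properties might hold uniformly, and at a good rate, although accuracy does not. We determine how far such an improvement can go.

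Tests of this kind were proposed by Song and Ermon [6], who found that each variational estimator they examined fails at least one. Czyż *et al.* [7] document the lack of invariance at finite sample sizes. The closest impossibility results known to us concern finite alphabets. Kong [8] shows that a $C^1$-extendable family of functionals is identically zero if it vanishes at independence and satisfies data processing under channels that may change the alphabet. Aznag *et al.* [9] study how many samples an unbiased estimator of a dependence measure obeying data processing needs. Like the classical characterization of entropy in [10], these results impose exact requirements under all relabelings or channels. Here the requirements are approximate, and the lower bound uses a finite list of maps that does not change with $n$.

We show that the optimal uniform violation has order $1/\log n$, for bounded densities in fixed dimension at least six, piecewise regular maps, and consistent estimators with polynomially bounded output. Reaching tolerance $\epsilon$ therefore takes $\exp(\Theta(1/\epsilon))$ samples. All the information values involved are bounded by a constant, so this obstruction differs from the one for large mutual information in [4], [6].

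The lower bound adapts Arıkan's polarization [11] to amplify errors in the checks. The upper bound uses almost orthogonality between scales, in the style of the square function estimates of [12].

Section II defines the checks, and Section III states the results. Section IV gives examples and Section V concludes. The proofs are in the appendices.

## II. Preliminaries and Challenges

Fix an integer $D$ and constants $0<\alpha<1<\beta$. Let $\mathcal P$ be the set of laws on the cubes $[0,1)^a$, $a\le D$, whose density lies in $[\alpha,\beta]$. This is the kind of bound imposed in [1, Assumption 2]. The class is closed under taking marginals.

An *estimator* $\hat I_n(X;Y|Z)$ is a measurable, possibly randomized, function of $n$ i.i.d. samples of three blocks of coordinates. It sees only those blocks. If $Z$ is empty we write $\hat I_n(X;Y)$. A sequence of estimators is *consistent* if it converges in probability to $I(X;Y|Z)$ under every law in $\mathcal P$.

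*Notation:* Juxtaposition of blocks denotes concatenation. Logarithms are natural, and the constant $C$ may change from line to line.

### A. The checks

Let $\mathcal F$ be a family of injective maps of cubes into themselves. In each check, all estimates are computed from the same $n$ samples.

- **(C1) Symmetry.** $\hat I_n(X;Y|Z)$ is unchanged by exchanging $X$ and $Y$, or by reordering the coordinates within a block.
- **(C2) Independence.** $\hat I_n(X;Y)=0$ if $X$ and $Y$ are independent.
- **(C3) Additivity.** $\hat I_n(X;Y_1Y_2|Z)=\hat I_n(X;Y_1|Z)+\hat I_n(X;Y_2|Y_1Z)$.
- **(C4) Data processing.** $\hat I_n(X;Y_1|Z)\le \hat I_n(X;Y_1Y_2|Z)$.
- **(C5) Invariance.** $\hat I_n(\varphi(X);Y|Z)=\hat I_n(X;Y|Z)$ for $\varphi\in\mathcal F$.

Checks (C3) and (C4) are those of [1, Sec. IV-E], and (C5) is that of [1, Sec. IV-D]. Check (C2) is the unconditional case of [1, Sec. IV-B]. We leave out the conditional case because testing conditional independence is hard on its own [13].

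**Definition 1.** The *violation* of an equality is the absolute difference of its sides. The violation of (C4) is the positive part of the left side minus the right side. The *defect* $\Delta_n$ of an estimator is the supremum of the expected violation, over all five checks and all blocks whose joint law, before $\varphi$ is applied, is in $\mathcal P$.

### B. The maps

The choice of $\mathcal F$ is the main difficulty in posing the problem. Arbitrary bijections can hide any dependence from $n$ samples, so no useful guarantee can cover them all. Our upper bound covers the following class.

**Definition 2.** Let $L\ge1$. A bijection $\varphi$ of $[0,1)^a$ is *$L$-regular* if the cube splits into at most $L$ convex pieces with convex images, such that on each piece:

- $\varphi$ and its inverse are $L$-Lipschitz;
- $\varphi$ is $C^1$ in the interior, and the logarithm of its absolute Jacobian determinant is $L$-Lipschitz there.

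We write $\mathcal R_L$ for the family of these maps with $a\le D$.

The lower bound needs only a few explicit maps. Call $(u,u')\in[0,1)^2$ *inverted* if $u\ge\frac12>u'$. Put $(u^-,u^+)=(u',u)$ for an inverted pair, and $(u^-,u^+)=(u,u')$ otherwise. When $(u,u')$ is uniform, $u^\pm$ has distribution function

$$G_\pm(t)=t\mp\tfrac12\min\{t,1-t\}. \tag{1}$$

We define three kinds of maps.

- For $x,x'\in[0,1)^a$, the map $\sigma_a$ sends $(x,x',u,u')$ to $(x',x,u,u')$ if $(u,u')$ is inverted, and is the identity otherwise.
- The map $\rho_+$ sends $(u,u')$ to $(G_+(u^+),w)$. On the one quadrant where $u^+<\frac12$, the number $w$ is $u^-$ rescaled affinely from its half interval onto $[0,1)$. On the other three quadrants, $u^-$ is rescaled onto the first, second, and last third of $[0,1)$, respectively.
- The map $\rho_-$ sends $(u,u')$ to $(G_-(u^-),w)$, where $w$ is obtained from $u^+$ in the same way. The exceptional quadrant is now the one where $u^-\ge\frac12$.

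Let $\mathcal F_0$ be the finite family of the maps $\sigma_a$ and $\rho_\pm\times\mathrm{id}$ in dimension at most $D$. Each is a bijection that is affine on four boxes. Each preserves volume, since the scale factors of $\rho_\pm$ are $(\frac12,2)$ or $(\frac32,\frac23)$. In particular, $\mathcal F_0\subset\mathcal R_4$.

## III. Main Results

### A. Lower bound

The first theorem assumes nothing about accuracy. It bounds the amount of dependence that an estimator with a small defect can report.

**Theorem 1.** *Let $\mathcal F\supseteq\mathcal F_0$, $n\ge2$, and $|\hat I_n|\le M$ with $M\ge1$. Let $(X,Y,Z)$ have density $p$ on $[0,1)^d$, where $2d+2\le D$ and $Z$ may be empty. Suppose that, for some $\lambda\in(0,1)$, both $p$ and*

$$p_0=\frac{p(x)p(y,z)-\lambda\, p(x,y,z)}{1-\lambda} \tag{2}$$

*take values in $[\sqrt\alpha,\sqrt\beta]$. Then, with $C$ depending only on $D$,*

$$\big|\mathbb E\,\hat I_n(X;Y|Z)\big|\le\frac C\lambda\Big(\Delta_n\log(nM)+\frac1n\Big).$$

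*Proof:* See Appendix A.

**Remark 1.** The proof uses the checks only through the means of the estimates. Averaging over repeated trials therefore cannot avoid the bound.

**Corollary 1.** *Let $D\ge6$ and $\mathcal F\supseteq\mathcal F_0$. Every consistent sequence of estimators with $|\hat I_n|\le n^{O(1)}$ satisfies*

$$\liminf_{n\to\infty}\ \Delta_n\log n>0.$$

*Proof:* See Appendix A. The proof uses three of the maps, and consistency at a single smooth density.

### B. Attaining the bound

Let $\hat I^{(j)}_n$ be the CMI of the empirical distribution after every coordinate is cut to $j$ binary digits. For $n\ge2^{16D}$, define

$$\hat I^*_n=\frac1J\sum_{j=J+1}^{2J}\hat I^{(j)}_n,\qquad J=\Big\lfloor\frac{\log_2n}{16D}\Big\rfloor. \tag{3}$$

This estimator takes values in $[0,\log n]$ and does not depend on $\alpha$, $\beta$, or $\mathcal F$.

**Theorem 2.** *The sequence $\hat I^*_n$ is consistent. It satisfies (C1), (C3), and (C4) on every dataset, and its expected violation of (C2) is at most $4n^{-1/8}$. For every $L\ge1$ and $\mathcal F=\mathcal R_L$,*

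$$\Delta_n\le \frac{C(D,\alpha,\beta,L)}{\log n}.$$

*Proof:* See Appendix B.

Thus $1/\log n$ is the optimal order among consistent, polynomially bounded estimators whenever $D\ge6$ and $\mathcal F_0\subseteq\mathcal F\subseteq\mathcal R_L$.

The invariance experiment of [1] applies an increasing function to a scalar. That case is much easier.

**Proposition 1.** *Suppose that every map in $\mathcal F$ applies a strictly increasing function to each coordinate separately. Then some consistent sequence of estimators with values in $[0,\log n]$ has $\Delta_n\le C(D)\,n^{-1/8}$.*

*Proof:* See Appendix C.

## IV. Examples

### A. Neural estimators

In [1], clipping the classifier at level $\tau$ confines the estimated density ratio to $[1/B,B]$, where

$$B=\frac{1-\tau}{\tau}\max\Big\{\frac b{b'},\frac{b'}b\Big\}$$

and $b,b'$ are the two batch sizes. All three estimators of [1] are then bounded by $2B$ in absolute value. When $Z$ is empty, the product batch can be formed by shuffling.

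Theorem 1 therefore applies with $\log(nM)=O(\log n)$ whenever $1/\tau$ and the batch sizes are polynomial in $n$. This holds for every architecture, optimizer, and number of neighbors, including choices made from the data.

### B. The Gaussian model

Let $p$ be any density with values in $[\alpha_0,\beta_0]\subset(0,\infty)$. An example is the Gaussian chain of [1], truncated to a box and rescaled. With $\lambda=\alpha_0^2/(2\beta_0)$, both $p$ and $p_0$ lie in $[\alpha_0^2/2,\,2\beta_0^2]$.

Theorem 1 thus covers $p$ once $\alpha\le\alpha_0^4/4$, $\beta\ge4\beta_0^4$, and $D\ge2d+2$. A polynomially bounded estimator with defect $o(1/\log n)$ on such a class has mean tending to zero under $p$, whatever the true CMI is.

### C. A single histogram

The averaging in (3) is needed. Let $\chi_i(t)\in\{\pm1\}$ encode the $i$th binary digit of $t$. For small $\kappa>0$ and $j\ge2$, give $(U,U',Y,X)$ the density $1+\kappa\chi_{j+1}(u)\chi_1(y)\chi_1(x)$.

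With $j$ digits, the blocks $(U,U',Y)$ and $X$ are independent. On one quadrant, however, $\rho_+$ doubles $u$ and exposes the hidden digit. The quantized information then jumps by a positive amount bounded below independently of $j$.

## V. Discussion and Final Remarks

For bounded densities, the checks (C1)–(C5) can hold uniformly without any smoothness of the density. Once piecewise affine maps that mix coordinates are included, the best rate is logarithmic. Agreement on a few benchmark distributions therefore cannot be extended to a polynomial guarantee over the whole class.

The estimator (3) establishes the rate, and we make no claim about its practical accuracy. The maps in $\mathcal F_0$ are discontinuous. We do not know whether finitely many diffeomorphisms force the same rate, or whether six is the smallest dimension in which it occurs.

## Appendix A: Proof of Theorem 1

### A. Preliminaries

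Write $\bar I=\mathbb E\,\hat I_n$, which depends only on the joint law of its arguments. We write $s\approx t$ for $|s-t|\le C\Delta_n$ and $s\gtrsim t$ for $s\ge t-C\Delta_n$, where $C$ depends only on $D$. Then $\bar I$ satisfies (C1)–(C5) in this approximate sense. We often use (C1) without mention.

For a tuple $V=(V_1,\dots,V_a)$ of scalar coordinates, set

$$T(V)=\sum_{i=2}^a\bar I(V_i;V_1\cdots V_{i-1}),$$

with $T=0$ when $a\le1$.

**Lemma 1.** *For blocks $A,B,S$ with joint law in $\mathcal P$, where $S$ may be empty, the following hold.*

1. *Reordering coordinates changes $T$ by at most $C\Delta_n$, and*
$$\bar I(A;B|S)\approx T(ABS)+T(S)-T(AS)-T(BS). \tag{4}$$
2. *If $A$ and $B$ are independent, then $T(AB)\approx T(A)+T(B)$.*
3. *If $A$ and $S$ are independent, then $\bar I(A;B|S)\approx\bar I(A;BS)$.*
4. *$\bar I(A;B|S)\gtrsim0$, provided that $S$ is nonempty or $AB$ has dimension less than $D$.*

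*Proof:* We first show, by induction on the dimension of $B$, that

$$T(AB)\approx T(A)+T(B)+\bar I(A;B). \tag{5}$$

For scalar $B$ this is symmetry. For $B=B'v$ with $v$ scalar, additivity gives

$$\begin{aligned}T(AB)-T(AB')&=\bar I(v;AB')\approx\bar I(v;B')+\bar I(A;v|B')\\&\approx T(B)-T(B')+\bar I(A;B)-\bar I(A;B'),\end{aligned}$$

which completes the induction.

By (5), for scalars $v,w$,

$$T(AvwB)\approx T(A)+T(B)+\bar I(w;v)+\bar I(A;vw)+\bar I(Avw;B),$$

where terms with empty blocks are omitted. The right side is approximately symmetric in $v$ and $w$. Every reordering is a product of at most $D^2$ adjacent transpositions, so the claim about reordering follows.

For nonempty $S$, check (C3) gives $\bar I(A;B|S)\approx\bar I(A;SB)-\bar I(A;S)$. Combining this with (5), (C2), and (C4) yields (4), item 3, and item 4, respectively. For empty $S$, (4) is (5). Item 2 follows from (5) and (C2).

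Finally, if $AB$ has dimension less than $D$, adjoin an independent uniform variable $U$. Items 1 and 2 give

$$\bar I(A;B)\approx\bar I(A;B|U)\gtrsim0. \tag{6}$$

∎

By Lemma 1, $\bar I(X;YZ)\gtrsim\bar I(X;Y|Z)\gtrsim0$. We may therefore absorb $Z$ into $Y$, and it suffices to bound $\bar I(X;Y)$ from above.

Set $p_t=tp+(1-t)p_0$ for $t\in[0,1]$. By (2), every $p_t$ has the marginals $p(x)$ and $p(y)$, and $p_\lambda$ is their product.

For measurable $f:[0,1)\to[0,1]$, let $P_f$ be the law of $(X,Y,U)$ with density $p_{f(u)}(x,y)$. Define

$$\iota(f)=\bar I(X;Y|U)\quad\text{under }P_f.$$

Under $P_f$, the variable $U$ is uniform, independent of $X$, and independent of $Y$. For constant functions, Lemma 1, (6), and (C2) give

$$\iota(1)\approx\bar I(X;Y)\text{ under }p,\qquad \iota(0)\gtrsim0,\qquad\iota(\lambda)\approx0. \tag{7}$$

### B. One polarization step

**Lemma 2.** *For every $f$,*

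$$2\iota(f)\gtrsim\iota(f\circ G_-^{-1})+\iota(f\circ G_+^{-1}).$$

*Proof:* Take independent triples $(X,Y,U)$ and $(X',Y',U')$ with law $P_f$, and put $R=(U,U')$. Their joint law has dimension $2d+2\le D$ and density in $[\alpha,\beta]$. All laws below arise from it by volume preserving bijections and marginalization, so they belong to $\mathcal P$.

By item 2 of Lemma 1, each term of (4) approximately doubles when we pass to two copies. Hence

$$2\iota(f)\approx\bar I(XX';YY'|R). \tag{8}$$

Define $(X^-,X^+)$ and $(Y^-,Y^+)$ from $(X,X')$ and $(Y,Y')$ by exchanging the two copies when $R$ is inverted. Given $R$, the pairs $(X^-,Y^-)$ and $(X^+,Y^+)$ are independent, with densities $p_{f(U^-)}$ and $p_{f(U^+)}$. Since the marginals of $p_t$ do not depend on $t$, the blocks $X^-,X^+,R$ are mutually independent. The same holds for $Y^-,Y^+,R$.

We apply item 3 of Lemma 1 and invariance under the maps $\sigma_a$, once on each side:

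$$\begin{aligned}\bar I(XX';YY'|R)&\approx\bar I(XX'R;YY')\approx\bar I(X^-X^+R;YY')\\&\approx\bar I(X^-X^+;YY'|R)\approx\bar I(YY'R;X^-X^+)\\&\approx\bar I(Y^-Y^+R;X^-X^+)\approx\bar I(X^-X^+;Y^-Y^+|R).\end{aligned}\tag{9}$$

By (4) and the independence relations just noted,

$$\begin{aligned}\bar I(X^-X^+;Y^-Y^+|R)&\approx T(X^-Y^-X^+Y^+R)-T(R)-2T(X)-2T(Y),\\ \bar I(X^\pm;Y^\pm|R)&\approx T(X^\pm Y^\pm R)-T(R)-T(X)-T(Y).\end{aligned}$$

Subtracting and using (4) again, we obtain

$$\bar I(X^-X^+;Y^-Y^+|R)-\sum_\pm\bar I(X^\pm;Y^\pm|R)\approx\bar I(X^-Y^-;X^+Y^+|R)\gtrsim0. \tag{10}$$

Now fix a sign and let $(V,W)=\rho_\pm(R)$. Since $V=G_\pm(U^\pm)$ is uniform, the triple $(X^\pm,Y^\pm,V)$ has law $P_{f\circ G_\pm^{-1}}$. Item 3, (C5), and (C4) give

$$\begin{aligned}\bar I(X^\pm;Y^\pm|R)&\approx\bar I(RY^\pm;X^\pm)\approx\bar I(VWY^\pm;X^\pm)\\&\gtrsim\bar I(VY^\pm;X^\pm)\approx\iota(f\circ G_\pm^{-1}).\end{aligned}\tag{11}$$

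Combining (8)–(11) proves the lemma. ∎

### C. Proof of Theorem 1

We use the familiar device of a random pattern that is too fine to be detected. Split $[0,1)$ into $K=\lceil Mn^3\rceil$ equal intervals, and let $f$ take independent Bernoulli$(\lambda)$ values on them.

The $n$ observed values of $U$ fall in distinct intervals except with probability at most $n^2/(2K)$. Given any such distinct values, and after averaging over $f$, the pairs $(X_i,Y_i)$ are i.i.d. with density $p_\lambda$. Therefore

$$\mathbb E_f\,\iota(f)\le\iota(\lambda)+\frac{Mn^2}{K}\le C\Delta_n+\frac1n. \tag{12}$$

Next we show that $O(\log(nM))$ applications of Lemma 2 reduce $f$ almost to a constant. Let $\omega_1,\dots,\omega_k$ be independent fair signs, independent of $f$, and put $F_k=G_{\omega_k}\circ\cdots\circ G_{\omega_1}$. Iterating Lemma 2 gives

$$\iota(f)\ge\mathbb E_\omega\,\iota(f\circ F_k^{-1})-Ck\Delta_n. \tag{13}$$

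Let $m(t)=\min\{t,1-t\}$. By (1), one of the numbers $m(G_\pm(t))$ equals $m(t)/2$, and the other is at most $3m(t)/2$. Thus, for every $t$,

$$\mathbb E\,m(F_k(t))\le\mathbb E\sqrt{m(F_k(t))}\le\theta^k,\qquad\theta=\frac{\sqrt{1/2}+\sqrt{3/2}}2<1.$$

Hence $m^*=\max_{0<l<K}m(F_k(l/K))$ satisfies $\mathbb E\,m^*\le K\theta^k$.

The function $f\circ F_k^{-1}$ can jump only at the points $F_k(l/K)$, and none of these lies in $(m^*,1-m^*)$. It therefore equals the constant $\xi=f(F_k^{-1}(\frac12))$ outside a set of measure at most $2m^*$. The two corresponding $n$-sample laws are within total variation $2nm^*$, so

$$|\iota(f\circ F_k^{-1})-\iota(\xi)|\le4Mnm^*.$$

Since $f$ is independent of the signs, $\xi$ is Bernoulli$(\lambda)$. Choose the least $k$ with $4MnK\theta^k\le1/n$, so that $k\le C\log(nM)$. Averaging (13) over $f$ yields

$$\mathbb E_f\,\iota(f)\ge\lambda\iota(1)+(1-\lambda)\iota(0)-C\Delta_n\log(nM)-\frac1n.$$

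Together with (7) and (12), this proves Theorem 1. ∎

### D. Proof of Corollary 1

Take

$$p(x,y)=1+\kappa\cos(2\pi x)\cos(2\pi y),\qquad\kappa=\min\{1-\sqrt\alpha,\sqrt\beta-1\}.$$

Its marginals are uniform and $I(X;Y)>0$. Theorem 1 applies with $d=2$, $\lambda=\frac12$, and $p_0=2-p$. Its proof uses only $\sigma_1$ and the two maps $\rho_\pm\times\mathrm{id}$ on $[0,1)^3$. For an independent uniform $U$, Theorem 1 and (6) give

$$\bar I(X;Y|U)=O(\Delta_n\log n+1/n).$$

By (C3) and (C4), the negative part of $\hat I_n(X;Y|U)$ has mean at most $2\Delta_n$. By consistency, its positive part has mean at least $I(X;Y)-o(1)$. Hence $I(X;Y)\le O(\Delta_n\log n)+o(1)$, as required. ∎

## Appendix B: Proof of Theorem 2

### A. Preliminaries

A *level-$j$ cube* is a dyadic cube of side $2^{-j}$. Let $E_j$ denote averaging over these cubes. For a density $p$, write $p_j=E_jp$ and

$$\delta_j(p)=\mathrm{KL}(p\,\|\,p_j).$$

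This is the increase in differential entropy caused by replacing $p$ with $p_j$. A regular map can change it by a constant at any one scale, but the total change over all scales is bounded.

**Lemma 3.** *Let $p$ be a density on $[0,1)^a$ with $\alpha\le p\le\beta$, and let $p'$ be its image under an $L$-regular map $\varphi$. Then*

$$\sum_{j\ge1}|\delta_j(p')-\delta_j(p)|\le C(a,\alpha,\beta,L).$$

*Proof:* Let $\gamma$ be the absolute Jacobian determinant of $\varphi$, so that $L^{-a}\le\gamma\le L^a$ almost everywhere. The density $p'$ is bounded above and away from zero, and $\varphi^{-1}$ is $L^2$-regular. By symmetry, it suffices to bound the sum of the positive parts of $\delta_j(p')-\delta_j(p)$.

*1) Reduction to two terms.* Fix $j$ and put $r=2^{-j}$. Let $q$ be the image of $p_j$ under $\varphi$, so that $q\circ\varphi=p_j/\gamma$. Define

$$g=\Big(\log\frac q{E_jq}\Big)\circ\varphi=\log p_j-\log\gamma-\log\big((E_jq)\circ\varphi\big).$$

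Then $|g|\le C$. Among densities constant on level-$j$ cubes, $E_jp'$ minimizes $\mathrm{KL}(p'\|\cdot)$. Also $\mathrm{KL}(p'\|q)=\delta_j(p)$, because $\varphi$ is a bijection. Hence

$$\delta_j(p')-\delta_j(p)\le\mathrm{KL}(p'\|E_jq)-\mathrm{KL}(p'\|q)=\int pg.$$

Since $\int p_je^{-g}=\int E_jq=1$, we have $\int p_jg=\int p_j(g+e^{-g}-1)\le C\|g\|_2^2$. Therefore

$$\delta_j(p')-\delta_j(p)\le C\|g\|_2^2+\int(p-p_j)g. \tag{14}$$

*2) First term in (14).* Call a level-$j$ cube $Q$ *good* if it lies in the interior of one piece $A$ and $\varphi(Q)$ is at distance more than $\sqrt a\,r$ from the boundary of $\varphi(A)$.

The $Cr$-neighborhood of the boundary of a convex subset of the unit cube has volume $O(r)$. Every cube that is not good lies in such a neighborhood for some piece, or has its image in such a neighborhood for the image of a piece. These cubes thus have total volume at most $Cr$.

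For $v\in Q$, let $o_j(v)$ be the supremum of $|p_j(w)-p_j(v)|$ over the points $w\in[0,1)^a$ within distance $L\sqrt a\,r$ of $Q$. This function is constant on $Q$.

Suppose that $Q$ is good and $v\in Q$. The level-$j$ cube containing $\varphi(v)$ lies in $\varphi(A)$, so its preimage lies in $A$ within distance $L\sqrt a\,r$ of $v$. On that cube, $\log q$ differs from $\log q(\varphi(v))$ by at most $C(o_j(v)+r)$. The logarithm of the average of $q$ obeys the same bound. Thus $|g|\le Cb_j$, where

$$b_j=\begin{cases}o_j+r&\text{on good cubes},\\1&\text{on the other cubes}.\end{cases}$$

Let $e_i=E_ip-E_{i-1}p$ and $s_i=\|e_i\|_2$. By orthogonality, $\sum_{i\ge1}s_i^2\le\beta$. Since $p_j=1+\sum_{i\le j}e_i$, the function $o_j$ is at most the sum of the corresponding oscillations of $e_1,\dots,e_j$.

Consider the oscillation of $e_i$ inside a level-$i$ cube. It vanishes except within $Cr$ of the boundary of that cube, a set which fills a fraction at most $C2^{i-j}$ of it. There it is at most twice the largest value of $|e_i|$ on a bounded number of nearby level-$i$ cubes. Its squared $L^2$ norm is therefore at most $C2^{i-j}s_i^2$. Consequently,

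$$\|b_j\|_2\le C2^{-j/2}+C\sum_{i\le j}2^{-(j-i)/2}s_i.$$

Young's convolution inequality now gives

$$\sum_{j\ge1}\|b_j\|_2^2\le C. \tag{15}$$

*3) Second term in (14).* The cubes that are not good contribute at most $Cr$. On each good cube $Q$, replace $\log\gamma$ in the definition of $g$ by its value at the center of $Q$. This changes the integral by at most $Cr$ in total. Call the resulting function $\tilde g$, and set it to zero on the other cubes. Then $|\tilde g|\le Cb_j$ and

$$\int(p-p_j)g\le Cr+\sum_{i>j}\int e_i\tilde g.$$

Fix $i>j$ and a level-$(i-1)$ cube $Q'$ inside a good cube $Q$. The function $e_i$ has integral zero on $Q'$. The function $\tilde g$ is constant on $Q'$ unless $\varphi(Q')$ meets two level-$j$ cubes.

In this exceptional case, $\varphi(Q')$ lies within $C2^{-i}$ of a hyperplane of the level-$j$ grid. It also lies in $\varphi(Q)$, which has diameter at most $Cr$. The images of the exceptional subcubes thus have total volume at most $Cr^{a-1}2^{-i}$, so these subcubes fill a fraction at most $C2^{j-i}$ of $Q$. Since $b_j$ is constant on $Q$, the Cauchy–Schwarz inequality gives

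$$\Big|\int e_i\tilde g\Big|\le C\,2^{-(i-j)/2}\,s_i\,\|b_j\|_2.$$

Substituting into (14),

$$\delta_j(p')-\delta_j(p)\le C\Big(\|b_j\|_2^2+2^{-j}+\|b_j\|_2\sum_{i>j}2^{-(i-j)/2}s_i\Big).$$

The right side has bounded sum over $j$, by (15), the bound on $\sum_i s_i^2$, and the Cauchy–Schwarz and Young inequalities. ∎

### B. Proof of Theorem 2

Each $\hat I_n^{(j)}$ is the CMI of a discrete distribution, and quantization acts on each coordinate separately. Hence (C1), (C3), and (C4) hold exactly, and averaging preserves them.

Let $I_j$ be the true CMI of the variables cut to $j$ digits. The function $\eta(t)=-t\log t$ satisfies $\int_0^1\eta'(t)^2dt=1$, so

$$|\eta(s)-\eta(t)|\le|s-t|^{1/2}\qquad(s,t\in[0,1]). \tag{16}$$

For $j\le2J$ there are at most $2^{2JD}\le n^{1/8}$ cells, and each empirical cell frequency has mean absolute error at most $n^{-1/2}$. Applying (16) and Jensen's inequality to the four entropies that make up the CMI gives, for every law,

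$$\mathbb E\,|\hat I_n^{(j)}-I_j|\le4n^{1/8}n^{-1/4}=4n^{-1/8}. \tag{17}$$

For independent blocks $I_j(X;Y)=0$, which proves the bound for (C2).

Write $\delta_j(V)$ for $\delta_j$ of the density of $V$. Then

$$I_j(X;Y|Z)-I(X;Y|Z)=\delta_j(XZ)+\delta_j(YZ)-\delta_j(XYZ)-\delta_j(Z). \tag{18}$$

Each term on the right tends to zero, by martingale convergence and bounded convergence. With (17), this proves consistency.

Finally, let $X'=\varphi(X)$ with $\varphi\in\mathcal R_L$. The true CMI is invariant, so (18) gives

$$I_j(X';Y|Z)-I_j(X;Y|Z)=[\delta_j(X'Z)-\delta_j(XZ)]-[\delta_j(X'YZ)-\delta_j(XYZ)].$$

The map $\varphi\times\mathrm{id}$ is $L$-regular, so Lemma 3 applies to both brackets. Together with (3) and (17), it yields

$$\mathbb E\,\big|\hat I_n^*(X';Y|Z)-\hat I_n^*(X;Y|Z)\big|\le\frac CJ+8n^{-1/8}\le\frac C{\log n}.$$

∎

## Appendix C: Proof of Proposition 1

Let $N=2^J$, with $J$ as in (3). In each coordinate, replace the observation of rank $i$ by the bin index $\lceil Ni/n\rceil$, and output the empirical CMI of the bin indices. Checks (C1) and (C3)–(C5) hold exactly.

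Let $\tilde I_J$ be the true CMI after each coordinate is transformed by its own distribution function and cut to $J$ digits. The transformed vector has the same CMI as the original one, and its density is bounded above and away from zero. Hence $\tilde I_J\to I$ by (18). Also $\tilde I_J(X;Y)=0$ for independent blocks.

In one coordinate, the first $l$ rank bins contain the $\lfloor ln/N\rfloor$ smallest observations. The first $l$ true quantile bins contain the $S_l$ smallest, where $S_l$ is binomial with parameters $n$ and $l/N$. These two sets differ by at most $\sqrt n+1$ observations in expectation.

A cell is determined by at most $2D$ such thresholds. Its empirical frequency under rank binning is therefore within $C(D)n^{-1/2}$, in mean, of its probability under true quantile binning. As in (17), inequality (16) shows that the estimator is within $C(D)n^{-1/8}$ of $\tilde I_J$ in mean. This proves consistency and the bound for (C2). ∎
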